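# An Oracle Inequality for the Regularization Parameter in $L^1$ Data Fitting with Unknown Median-Zero Noise

Claude

*Autonomous unpublished manuscript*

**Abstract**

We construct a randomized rule that selects the regularization parameter from a finite geometric grid for Tikhonov regularization with $L^1$ fitting of finitely many data. The errors are independent with median zero, and are otherwise unknown. The forward map and the nonnegative penalty are arbitrary. The rule uses only the global minimum values of the functional and of copies in which a fraction $p$ of the data is replaced by outliers. We measure error by the gap between the functional at the exact solution and its minimum, divided by the parameter. With prescribed probability, the error of the rule is at most a constant times a high quantile of the error at the best pair of adjacent grid points for data with these additional outliers. There is no remainder term, so exact recovery is inherited. The constant and the number of minimizations depend only on $p$, the grid and the confidence level. One can take $p=2/3$, or $p$ arbitrarily small at a much higher cost. The result is false for $p=0$, and no rule that sees only the original value function can achieve it.

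**keywords:** regularization parameter, $L^1$ data fitting, impulsive noise, value function, oracle inequality, exact recovery

## 1 Introduction

We study the recovery of an element $x^\dagger$ of a set $X$ from the measurements

$$y_i=K_i(x^\dagger)+\xi_i,\qquad i=1,\dots,n, \tag{1}$$

where $K=(K_i):X\to\mathbb R^n$ is known and the errors $\xi_i$ may be impulsive or heavy-tailed. For such data it is customary to minimize

$$\mathcal J_\eta(x)=\phi(x)+\eta\psi(x),\qquad \phi(x)=\sum_{i=1}^n|K_i(x)-y_i|,$$

with a penalty $\psi\ge0$ such as a squared Hilbert norm, the $\ell^1$ norm or the total variation. The parameter $\eta$ is hard to select. The noise level $\|\xi\|_{\ell^1}$ is rarely known, and it says little about the attainable accuracy: it can be huge while a suitable $\eta$ returns $x^\dagger$ exactly.

Ito, Jin and Takeuchi [10] proposed to read the parameter from the value function $F(\eta)=\inf_x\mathcal J_\eta(x)$, which is well defined even when minimizers are not unique. Their criterion takes a local minimizer of $\Phi_\gamma(\eta)=c_\gamma F(\eta)^{1+\gamma}/\eta$, and is a variational form of the balancing principle of [5]. In their $L^1$-$TV$ experiment it reaches relative errors near $10^{-7}$ with 30% of the data corrupted, almost matching the best parameter. Their error estimates, however, cover only quadratic fitting and depend on the residual that the rule happens to produce. This leaves the question whether a rule built from value functions can be proved to compete with the best parameter when the data fitting is nonsmooth and the noise is unknown.

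Some restriction on the noise is unavoidable [1]. The existing analyses of noise-level-free rules for convex penalties [12, 13, 15] impose conditions that link the noise to the operator, and give bounds that are useful as the norm of the noise tends to zero. White noise of finite variance is treated for linear methods in [11]. For impulsive noise, Hohage and Werner [9], see also [17], obtained rates as the corrupted set shrinks, with a parameter chosen from a priori information. In compressed sensing there are results on exact recovery under dense corruption [20], on noise-blind tuning [21] and on $\ell^1$ cross validation [8], for sparse vectors and special matrices.

The closest general results come from statistics. Data-dependent Rademacher penalties yield oracle inequalities for bounded losses and identically distributed data [16]. Wild refitting bounds the prediction error of least squares estimators under symmetric noise [22]. These bounds contain additive remainders, and so do not give exact recovery.

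In this paper we answer the question for $L^1$ fitting and independent errors of median zero. We corrupt the data further, replacing a random fraction $p$ by outliers, and record how far the value function drops. This drop gives an a posteriori estimate of the gap $G(\eta)=\mathcal J_\eta(x^\dagger)-F(\eta)$. The resulting choice $\eta^*$ from a finite geometric grid satisfies, with prescribed probability,

$$\frac{G(\eta^*)}{\eta^*}\le C\min_{\eta}\frac{\Gamma(\eta)}{\eta}.$$

Here the minimum runs over the grid, and $\Gamma(\eta)$ is a high quantile of the same gap, at $\eta$ and the next grid point, for data with the additional outliers (Theorem 3.2). For linear $K$ and convex $\psi$ the left side dominates a Bregman distance between $x^\dagger$ and the reconstruction. The theorem needs no linearity, convexity, source condition or moment condition, and $C$ does not depend on the problem. The fraction $p$ can be arbitrarily small, but cannot be zero. To our knowledge, no earlier rule has such a guarantee.

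Several ingredients are borrowed. The known law of the error signs is used for tuning in [2], and ranking an observed statistic among sign-perturbed copies underlies [6]. The division into blocks is that of cross validation, and the selection step follows Lepskiĭ's principle [18]. The main new ingredient is the a posteriori estimate of Theorem 3.1.

Section 2 introduces the corrupted value functions. Section 3 defines the criterion, proves the main results and compares the criterion with $\Phi_\gamma$. Section 4 describes the algorithm and its cost. Section 5 derives exact recovery and convergence rates for linear problems under source-type conditions.

**Notation** The set of minimizers of $\mathcal J_\eta$ is $\mathcal M_\eta$, and $D^-$ is the left derivative. For $S\subset\{1,\dots,n\}$ we write $\langle u,v\rangle_S=\sum_{i\in S}u_iv_i$. A sign vector is an element of $\{-1,1\}^n$.

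## 2 Properties of the value function

Until Section 5, $X$ is any set, and $K:X\to\mathbb R^n$ and $\psi:X\to[0,\infty)$ are any maps. Constraints are absorbed into $X$. The following assumption is in force throughout.

**Assumption 2.1.** *The errors $\xi_i$ are independent, with $\mathbb P(\xi_i>0)\le\frac12$ and $\mathbb P(\xi_i<0)\le\frac12$.*

The laws may vary with $i$. All symmetric laws are allowed, including the impulsive noise of [10, Example 4]. So are all laws with mass at least $\frac12$ at zero, such as salt-and-pepper noise of rate at most $\frac12$.

We may realize $\xi_i$ as its quantile function evaluated at $U_i$, where the $U_i$ are independent and uniform on $(0,1)$. Put $s_i^\dagger=\operatorname{sign}(U_i-\frac12)$. Then $s^\dagger$ is a uniformly distributed sign vector, the pairs $(\xi_i,s_i^\dagger)$ are independent, and $s_i^\dagger\xi_i=|\xi_i|$. Hence

$$|\xi_i|-|\xi_i-t|\le s_i^\dagger t\qquad\text{for all }t\in\mathbb R. \tag{2}$$

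The function $F$ is finite, nondecreasing and concave [10, Theorem 2.1]. Therefore the gap

$$G(\eta)=\mathcal J_\eta(x^\dagger)-F(\eta)$$

is nonnegative and convex. It vanishes exactly when $x^\dagger\in\mathcal M_\eta$.

**Remark 2.1.** *Let $K$ be bounded and linear on a Banach space, let $\psi$ be convex, and let $x_\eta\in\mathcal M_\eta$. There is $\zeta\in\partial\psi(x_\eta)$ with $-\eta\zeta\in\partial\phi(x_\eta)$, and so*

$$G(\eta)/\eta\ge\psi(x^\dagger)-\psi(x_\eta)-\langle\zeta,x^\dagger-x_\eta\rangle .$$

*The right side is the Bregman distance taken at the regularized solution, cf. [14]. For $\psi=\frac12\|\cdot\|^2$ on a Hilbert space it equals $\frac12\|x_\eta-x^\dagger\|^2$.*

The first lemma relates the slope of $G$ to the penalty, in the manner of [10, Lemmas 2.3 and 2.5].

**Lemma 2.1.** *Let $\eta>0$.*

*(a) If $x\in\mathcal M_\eta$, then $b=\psi(x^\dagger)-\psi(x)$ is a subgradient of $G$ at $\eta$, and $\phi(x)-\phi(x^\dagger)=\eta b-G(\eta)$.*

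*(b) For each $\varepsilon>0$ there is $x\in X$ with $\mathcal J_\eta(x)<F(\eta)+\varepsilon$ and $\psi(x^\dagger)-\psi(x)<D^-G(\eta)+\varepsilon$.*

*Proof.* For every $\eta'>0$ we have $G(\eta')\ge\mathcal J_{\eta'}(x^\dagger)-\mathcal J_{\eta'}(x)=G(\eta)+(\eta'-\eta)b$. The identity in (a) is the definition of $G(\eta)$.

For (b), let $0<t<\eta$ and choose $x$ with $\mathcal J_{\eta-t}(x)\le F(\eta-t)+t^2$. Then $F(\eta)\le F(\eta-t)+t^2+t\psi(x)$, so $\psi(x)\ge D^-F(\eta)-t$ by concavity. Also $\mathcal J_\eta(x)\le\frac{\eta}{\eta-t}(F(\eta)+t^2)$. A small $t$ gives the claim. □

Next we corrupt the data. Fix $p\in(0,1)$. For an index set $S$ and $s\in\mathbb R^n$ define

$$\mathcal J_\eta^{S,s}(x)=\frac1{1-p}\Big(\sum_{i\notin S}|K_i(x)-y_i|-\langle s,K(x)\rangle_S\Big)+\eta\psi(x).$$

If $s$ is a sign vector, then $|K_i(x)-Rs_i|=R-s_iK_i(x)$ for large $R$. Thus, up to an additive constant and a rescaling of $\eta$, this is the Tikhonov functional for data whose entries in $S$ are outliers of infinite size. Its value and gap are

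$$F^{S,s}(\eta)=\inf_x\mathcal J_\eta^{S,s}(x)\in[-\infty,\infty),\qquad G^{S,s}(\eta)=\mathcal J_\eta^{S,s}(x^\dagger)-F^{S,s}(\eta).$$

**Remark 2.2.** *Each functional is continuous in $(K(x),\psi(x))\in\mathbb R^{n+1}$. All infima can therefore be taken over one countable subset of $X$. In particular, the values are measurable and approximate minimizers can be selected measurably.*

A *cover* is a family $(S_1,\dots,S_k)$ in which each index belongs to exactly $pk$ of the sets. For any cover and any $s$,

$$\frac1{2k}\sum_{j=1}^k\big(\mathcal J_\eta^{S_j,s}+\mathcal J_\eta^{S_j,-s}\big)=\frac1k\sum_{j=1}^k\mathcal J_\eta^{S_j,0}=\mathcal J_\eta . \tag{3}$$

Suppose that $L$ covers and $N$ sign vectors $s^1,\dots,s^N$ are given. They determine $M=2kLN$ corrupted functionals $\mathcal J_\eta^{S_j,\pm s^l}$. For fixed $\eta$ set

$$H^S(s)=\tfrac12\big(F^{S,s}(\eta)+F^{S,-s}(\eta)\big),\qquad f^S=\min_{l\le N}H^S(s^l),\qquad \Delta^S(x)=\mathcal J_\eta^{S,0}(x)-f^S .$$

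The *drop* of the value function is

$$W(\eta)=\max\Big\{F(\eta)-\frac1k\sum_{j=1}^kf^{S_j}\Big\}, \tag{4}$$

where the maximum runs over the $L$ covers. It is computable from the data, and may be infinite. We call $s$ *admissible* for $S$ if $H^S(s)\ge f^S$. Each $s^l$ is admissible.

**Lemma 2.2.** *For every $\eta>0$ the following hold.*

*(a) $\Delta^S\ge0$ and $W(\eta)\ge0$. For each of the $L$ covers, $\sum_j\Delta^{S_j}(x)\le k\big(\mathcal J_\eta(x)-F(\eta)+W(\eta)\big)$.*

*(b) $G(\eta)+W(\eta)$ is at most the largest of the $M$ gaps $G^{S_j,\pm s^l}(\eta)$.*

*(c) If $s$ is admissible for $S$, then for all $x,x'\in X$,*

$$\langle s,K(x)-K(x')\rangle_S\le(1-p)\big(\Delta^S(x)+\Delta^S(x')\big).$$

*Proof.* For admissible $s$,

$$2f^S\le\mathcal J_\eta^{S,s}(x)+\mathcal J_\eta^{S,-s}(x')=\mathcal J_\eta^{S,0}(x)+\mathcal J_\eta^{S,0}(x')-\frac{\langle s,K(x)-K(x')\rangle_S}{1-p}.$$

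This proves (c), and $x'=x$ gives $\Delta^S\ge0$. By (3),

$$\frac1k\sum_j\Delta^{S_j}(x)=\mathcal J_\eta(x)-\frac1k\sum_jf^{S_j},$$

which yields the rest of (a). At $x=x^\dagger$, the maximum of this expression over the covers is $G(\eta)+W(\eta)$. Since $\Delta^S(x^\dagger)=\max_l\frac12\big(G^{S,s^l}(\eta)+G^{S,-s^l}(\eta)\big)$, (b) follows. □

The next lemma connects the artificial outliers with the actual noise.

**Lemma 2.3.** *Let $s^1,\dots,s^N$ be uniformly distributed, and let these vectors, the random set $S$ and $(U_i)$ be independent. Let $I\subset S$ be determined by $S$ and $(y_i)_{i\notin S}$. Then the vector obtained from $s^\dagger$ by reversing its signs on $I$ is admissible for $S$ with probability at least $1-1/(N+1)$.*

*Proof.* Condition on $S$ and $(y_i)_{i\notin S}$. This fixes $I$ and the function $H^S$, which depends only on the coordinates in $S$. On $S$, the vector in question and $s^1,\dots,s^N$ are independent and uniform. A given one of $N+1$ exchangeable values is strictly the smallest with probability at most $1/(N+1)$. □

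## 3 A new criterion

Fix a failure probability $\alpha\in(0,1)$ and a grid

$$\eta_i=\eta_0\rho^i,\qquad i=0,\dots,m,\qquad \eta_0>0,\quad 1<\rho\le2,\quad m\ge1 .$$

To generate a cover, give each data index an independent uniform label in $\{1,\dots,k\}$. We consider two designs.

**Design I.** Here $k=3$, and $S_j$ consists of the indices whose label is not $j$. Thus $p=\frac23$. Set

$$L=1,\qquad N=\lceil3m/\alpha\rceil,\qquad A=B=2 .$$

**Design II.** Here $k\ge2$ is arbitrary, and $S_j$ consists of the indices with label $j$. Thus $p=1/k$. Set

$$r=\lceil128k^2\ln(2km/\alpha)\rceil,\qquad L=N=\lceil4k(2k)^{kr}m/\alpha\rceil,\qquad A=12k,\qquad B=4-2p .$$

In either design, draw $L$ covers and $N$ uniform sign vectors, independently of each other and of $(U_i)$, and define $W$ by (4). For fixed $k$, the number $M$ is bounded by a polynomial in $m/\alpha$.

For $0\le j<m$, let $F_j$ be the affine function that agrees with $F$ at $\eta_j$ and $\eta_{j+1}$. We say that $j$ is *accepted* if

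$$F_j(\eta_i)\le F(\eta_i)+2A\,W(\eta_i)\qquad\text{for all }i\le j. \tag{5}$$

The index $0$ is always accepted. **The criterion selects $\eta^*=\eta_{j^*}$, where $j^*$ is the largest accepted index.** Geometrically, it takes the last chord of $F$ whose extension to the left stays below $F+2AW$ on the grid. Like $\Phi_\gamma$, it involves neither minimizers nor derivatives of $F$.

### 3.1 A posteriori error estimate

We need a lower bound for sums of random signs. It is an elementary version of a result of Montgomery-Smith [19].

**Lemma 3.1.** *Let $v$ be a finite real vector, and let $V$ be its Euclidean norm after the $r$ entries of largest modulus are removed. A uniform sign vector $s$ satisfies $\langle s,v\rangle\ge\frac12\sqrt r\,V$ with probability at least $11^{-r}$.*

*Proof.* Order the entries by decreasing modulus, padding with zeros, and group them by rank modulo $r$. For $1\le g\le r$ and $a\ge0$, the entry of rank $g+ar$ dominates the $r$ entries of ranks $(a+1)r+1,\dots,(a+2)r$. So each group has squared norm at least $V^2/r$.

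The signed sum $Z$ over a group is symmetric and satisfies $\mathbb EZ^4\le3(\mathbb EZ^2)^2$. The Paley–Zygmund inequality gives

$$\mathbb P\Big(Z\ge\frac{V}{2\sqrt r}\Big)\ge\frac12\cdot\frac{(3/4)^2}{3}>\frac1{11}.$$

The $r$ group sums are independent, and the claim follows. □

The following estimate is the core of the paper. It says that the unknown gap can exceed a multiple of the observed drop only where the gap is increasing, that is, where the parameter is already too large.

**Theorem 3.1.** *In either design, with probability at least $1-\alpha$,*

$$G(\eta)\le A\,W(\eta)+B\,\eta\,D^-G(\eta)\qquad\text{for }\eta=\eta_0,\dots,\eta_{m-1}. \tag{6}$$

*Proof.* Fix $\eta$, and write $G=G(\eta)$ and $W=W(\eta)$. It suffices to show that the inequality fails with probability at most $\alpha/m$. It is trivial when $W=\infty$, so the computations below concern finite $W$.

For $x\in X$ put

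$$h=K(x)-K(x^\dagger),\qquad d_i=|\xi_i|-|\xi_i-h_i|,\qquad b=\psi(x^\dagger)-\psi(x).$$

By the definition of $G$ and by (2),

$$G=\mathcal J_\eta(x)-F(\eta)+\sum_id_i+\eta b,\qquad d_i\le s_i^\dagger h_i\le|h_i|. \tag{7}$$

*Design I.* By Lemma 2.3 with $I=\emptyset$, the vector $s^\dagger$ is admissible for $S_1$, $S_2$ and $S_3$, except with probability at most $3/(N+1)\le\alpha/m$. Each index lies in two of these sets. Summing Lemma 2.2(c) and using Lemma 2.2(a), we obtain for all $x$

$$2\langle s^\dagger,h\rangle\le\frac13\sum_j\big(\Delta^{S_j}(x)+\Delta^{S_j}(x^\dagger)\big)\le\mathcal J_\eta(x)-F(\eta)+G+2W .$$

Inserting this into (7) gives $G\le3(\mathcal J_\eta(x)-F(\eta))+2W+2\eta b$. Now (6) follows from Lemma 2.1(b).

*Design II.* The same argument would put $(k-1)G$ on the right side, which cannot be absorbed. We therefore treat a bounded number of large coordinates separately from the others.

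Fix $\varepsilon>0$, and choose $x$ as in Lemma 2.1(b), as a function of $y$ alone. Let $(S_1,\dots,S_k)$ be the first cover. Let $z_j$ minimize the nonnegative functional $\mathcal J_\eta^{S_j,0}$ up to $\varepsilon$, and depend only on $S_j$ and $(y_i)_{i\notin S_j}$. Then $\Delta^{S_j}(z_j)\le\Delta^{S_j}(x)+\varepsilon$. With $\omega=W+2\varepsilon$, Lemma 2.2(a) gives

$$\sum_j\Delta^{S_j}(x)\le k\omega,\qquad\sum_j\Delta^{S_j}(z_j)\le k\omega,\qquad\sum_j\Delta^{S_j}(x^\dagger)\le k(G+\omega). \tag{8}$$

Put $v^j=K(z_j)-K(x^\dagger)$. Let $I_j$ consist of the $r$ indices in $S_j$ with the largest $|v_i^j|$, with ties broken by index, or of all of $S_j$ if $|S_j|\le r$. Let $T_j=S_j\setminus I_j$, and let $V_j$ be the Euclidean norm of $v^j$ on $T_j$. The sets $I=\bigcup_jI_j$ and $T=\bigcup_jT_j$ partition the indices, and $|I|\le kr$.

*Step 1: the coordinates in $T$.* For each $j$ consider three events.

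- (E1) Both $s^\dagger$ and its reversal on $I_j$ are admissible for $S_j$.
- (E2) $\langle s^\dagger,v^j\rangle_{T_j}\le\sqrt r\,V_j/(8k)$.
- (E3) Some $s^l$ satisfies $\langle s^l,v^j\rangle_{S_j}\ge\frac12\sqrt r\,V_j$.

Given $S_j$ and $(y_i)_{i\notin S_j}$, the vector $v^j$ is fixed and $s^\dagger$ is uniform on $S_j$. By Lemma 2.3, Hoeffding's inequality and Lemma 3.1, these events fail with probabilities at most $2/N$, $e^{-r/(128k^2)}$ and $(1-11^{-r})^N$, respectively.

Suppose that they all hold. Averaging Lemma 2.2(c) over the two vectors in (E1) gives

$$\langle s^\dagger,K(x)-K(z_j)\rangle_{T_j}\le\Delta^{S_j}(x)+\Delta^{S_j}(z_j).$$

By (E2), (E3) and Lemma 2.2(c),

$$\langle s^\dagger,v^j\rangle_{T_j}\le\frac1{4k}\langle s^l,v^j\rangle_{S_j}\le\frac1{4k}\big(\Delta^{S_j}(z_j)+\Delta^{S_j}(x^\dagger)\big).$$

We add these inequalities and sum over $j$. By (7) and (8),

$$R:=\sum_{i\in T}d_i+\eta b\le\tfrac14G+\big(2k+\tfrac12\big)\omega+\eta b. \tag{9}$$

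*Step 2: the coordinates in $I$.* The objects $h$, $d$, $I$ and $T$ depend only on $y$ and the first cover. In any other cover, take the first block $S$ that maximizes $\sum_{i\in T\cap S}d_i$. This maximum is at least the average over the $k$ blocks, so

$$\sum_{i\in T\setminus S}d_i\le(1-p)\sum_{i\in T}d_i. \tag{10}$$

The label of this block depends only on the labels of the indices in $T$. Hence $I\subset S$ with conditional probability at least $k^{-kr}$. Consider two more events.

- (E4) One of the other $L-1$ covers has $I\subset S$. We then fix the first such cover and its block $S$.
- (E5) Some $s^l$ satisfies $s_i^lh_i=|h_i|$ for all $i\in I$, and $\langle s^l,h\rangle_{S\setminus I}\ge0$.

Event (E4) fails with probability at most $(1-k^{-kr})^{L-1}$. The $s^l$ are independent of $y$ and of the covers. So the probability that (E4) holds and (E5) fails is at most $(1-2^{-kr-1})^N$.

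Suppose that both events hold. The complement of $S$ is then $T\setminus S$, and (10) gives

$$\Delta^S(x^\dagger)-\Delta^S(x)=\frac1{1-p}\sum_{i\in T\setminus S}d_i+\eta b\le R .$$

Moreover $\Delta^S(x)\le k\omega$ by Lemma 2.2(a). Therefore Lemma 2.2(c) yields

$$\sum_{i\in I}d_i\le\sum_{i\in I}|h_i|\le\langle s^l,h\rangle_S\le(1-p)(2k\omega+R). \tag{11}$$

*Step 3: conclusion.* Combining (7), (11) and (9), and using $G\ge0$ and $\varepsilon\le\omega$, we find

$$G\le\varepsilon+2(k-1)\omega+(2-p)R\le\tfrac12G+6k\omega+(2-p)\eta b .$$

By the choice of $x$ this implies

$$G\le12k(W+2\varepsilon)+(4-2p)\,\eta\,\big(D^-G(\eta)+\varepsilon\big). \tag{12}$$

We have $(1-t)^{N-1}\le1/(Nt)$ for $0<t\le1$. Thus (12) fails with probability at most

$$ke^{-r/(128k^2)}+\frac{2k+k\,11^r+k^{kr}+2^{kr+1}}{N}\le\frac{\alpha}{2m}+\frac{2k(2k)^{kr}}{N}\le\frac\alpha m .$$

As $\varepsilon\downarrow0$, the events (12) decrease to the event that (6) holds at $\eta$. This finishes the proof. □

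### 3.2 Oracle inequality

The passage from (6) to the selected parameter is deterministic. We abbreviate $G_i=G(\eta_i)$, $W_i=W(\eta_i)$ and $\tau=\rho-1$.

**Lemma 3.2.** *Assume (6), and let $b^*$ be any subgradient of $G$ at $\eta^*$. For each $i<m$, with $E_i=W_i+G_i+G_{i+1}$,*

$$\frac{G(\eta^*)}{\eta^*}+|b^*|\le\frac{25A}{\tau^2}\,\frac{E_i}{\eta_i},\qquad \eta^*b^*-G(\eta^*)\le\frac{25A}{\tau^2}\,E_i .$$

*Proof.* Recall that $A\ge2$, $2\le B\le4$ and $\tau\le1$. By convexity the slopes $b_j=(G_{j+1}-G_j)/(\tau\eta_j)$ are nondecreasing, and

$$D^-G(\eta_j)\le b_j\le\frac{E_j}{\tau\eta_j},\qquad D^-G(\eta^*)\le b^*\le b_{j^*}.$$

For $l\le j^*$, the subgradient inequality and (6) with $G_l\ge0$ give

$$G(\eta^*)\le G_l+(\eta^*-\eta_l)b^*,\qquad b^*\ge D^-G(\eta_l)\ge-\frac{AW_l}{B\eta_l}. \tag{13}$$

Since $F+G$ is affine, the quantity tested in (5) is

$$e_{ij}:=F_j(\eta_i)-F(\eta_i)=G_i-G_j+(\eta_j-\eta_i)b_j. \tag{14}$$

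By concavity of $F$, it is nonnegative at every grid point $\eta_i$.

*Case $i\le j^*$.* Put $j=j^*$. Then $\tau\eta_i(b_j-b_i)=e_{ij}-e_{i+1,j}\le2AW_i$. Hence

$$b^*\le b_j\le\frac{2AW_i+G_{i+1}}{\tau\eta_i}\le\frac{2AE_i}{\tau\eta_i}.$$

Now (13) with $l=i$ shows that

$$|b^*|\le\frac{2AE_i}{\tau\eta_i},\qquad\frac{G(\eta^*)}{\eta^*}\le\frac{G_i}{\eta_i}+|b^*|\le\frac{3AE_i}{\tau\eta_i}.$$

Finally, $\eta^*b^*-G(\eta^*)\le\eta_jb_j-G_j=e_{ij}-G_i+\eta_ib_j\le4AE_i/\tau$.

*Case $i>j^*$.* Put $j=j^*+1\le i$. This index is not accepted, and $e_{jj}=0$. So $e_{lj}>2AW_l$ for some $l\le j^*$. By (14) and (6),

$$2AW_l<G_l+(\eta_j-\eta_l)b_j\le AW_l+(B\eta_l+\eta_j-\eta_l)b_j .$$

It follows that $b_j>0$ and $AW_l\le B\eta_jb_j$. Using (6) once more,

$$G_l\le2B\eta_jb_j\le16\eta^*b_j .$$

Since $b^*\le b_j$, (13) gives $G(\eta^*)\le17\eta^*b_j$.

It remains to bound $b^*$ from below. If $l=j^*$, the second part of (13) gives $b^*\ge-2b_j$. If $l<j^*$, then $\eta^*-\eta_l\ge\tau\eta^*/2$, and the first part gives $b^*\ge-G_l/(\eta^*-\eta_l)\ge-32b_j/\tau$. As $b_j\le b_i$, we conclude that

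$$\frac{G(\eta^*)}{\eta^*}+|b^*|\le\frac{49b_j}{\tau}\le\frac{49E_i}{\tau^2\eta_i},\qquad\eta^*b^*-G(\eta^*)\le\eta_ib_i\le\frac{E_i}\tau. \qquad\square$$

To define the benchmark, let $S$ contain each index independently with probability $p$, and let $s$ be a uniform sign vector. Take $S$, $s$ and the noise independent. Let $\Gamma(\eta)$ be the smallest $t\in[0,\infty]$ such that

$$\mathbb P\big(\max\{G^{S,s}(\eta),G^{S,s}(\rho\eta)\}>t\big)\le\alpha/M .$$

Thus $\Gamma$ records how well fixed parameters perform for the true solution and the true noise law, when a further fraction $p$ of the data consists of outliers. We can now state the main result.

**Theorem 3.2.** *Let Assumption 2.1 hold, let $\eta^*$ be selected with either design, and put $C=50A/(\rho-1)^2$. With probability at least $1-3\alpha$, every $x^*\in\mathcal M_{\eta^*}$ satisfies*

$$\frac{G(\eta^*)}{\eta^*}+|\psi(x^*)-\psi(x^\dagger)|\le C\min_{i<m}\frac{\Gamma(\eta_i)}{\eta_i}, \tag{15}$$

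$$\phi(x^*)-\phi(x^\dagger)\le C\min_{i<m}\Gamma(\eta_i). \tag{16}$$

*The bound on $G(\eta^*)/\eta^*$ also holds if $\mathcal M_{\eta^*}$ is empty.*

*Proof.* Each of the $M$ pairs $(S_j,\pm s^l)$ has the law of $(S,s)$ and is independent of the noise. So, for fixed $i$, with probability at least $1-\alpha$ all $M$ gaps are at most $\Gamma(\eta_i)$ at both $\eta_i$ and $\eta_{i+1}$. Lemma 2.2 then gives $E_i\le2\Gamma(\eta_i)$.

Apply this to the two deterministic indices that attain the minima in (15) and (16), and intersect with the event of Theorem 3.1. Lemma 3.2 and Lemma 2.1(a) give the assertions. □

**Remark 3.1.** *Together, (15) and (16) give*

$$\mathcal J_{\eta_i}(x^*)\le\mathcal J_{\eta_i}(x^\dagger)+2C\,\Gamma(\eta_i)\qquad\text{for all }i<m .$$

*A priori error estimates usually start from $\mathcal J_\eta(x_\eta)\le\mathcal J_\eta(x^\dagger)$ for a well-chosen $\eta$. The single element $x^*$ satisfies this inequality, up to the benchmark, at all these grid points at once. The theorem is informative only if the method tolerates the extra outliers at some grid point, since otherwise $\Gamma$ is infinite.*

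The absence of a remainder in (15) has the following consequence.

**Corollary 3.1.** *Suppose that for some $i<m$, with probability at least $1-\alpha/M$, the element $x^\dagger$ is the only minimizer of $\mathcal J_\eta^{S,s}$ for both $\eta=\eta_i$ and $\eta=\eta_{i+1}$. Then $\mathcal M_{\eta^*}=\{x^\dagger\}$ with probability at least $1-2\alpha$.*

*Proof.* With probability at least $1-2\alpha$, (6) holds and all $M$ corrupted functionals have the stated property. Then $E_i=0$. Lemma 3.2 gives $G(\eta^*)=0$, so $x^\dagger\in\mathcal M_{\eta^*}$.

The same lemma gives $\psi(x^*)=\psi(x^\dagger)$ for each $x^*\in\mathcal M_{\eta^*}$, and hence $\phi(x^*)=\phi(x^\dagger)$. Thus $\mathcal J_{\eta_i}(x^*)=\mathcal J_{\eta_i}(x^\dagger)$. By (3), $\mathcal J_{\eta_i}$ is an average of functionals whose only minimizer is $x^\dagger$. Therefore $x^*=x^\dagger$. □

### 3.3 Comparison with $\Phi_\gamma$

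The additional outliers enter both the benchmark and the rule. Neither use can be avoided. We first show that Corollary 3.1 fails at $p=0$ for every method.

**Proposition 3.1.** *Let $X=\mathbb R^n$, $K$ be the identity and $\psi=\|\cdot\|_{\ell^1}$. For every reconstruction method, possibly randomized, there are $x^\dagger$ and noise satisfying Assumption 2.1 with two properties. Almost surely, $\mathcal M_\eta=\{x^\dagger\}$ for all $\eta<1$, or almost surely this holds for all $\eta>1$. Yet the method returns $x^\dagger$ with probability at most $\frac12$.*

*Proof.* Here $\mathcal M_\eta=\{y\}$ for $\eta<1$ and $\mathcal M_\eta=\{0\}$ for $\eta>1$. For a sign vector $z$, let problem $P_z$ have $x^\dagger=z$ and $\xi=0$. Let problem $P_0$ have $x^\dagger=0$ and a uniform sign vector as noise. The law of $y$ in $P_0$ is the average of its laws in the $P_z$. So the success probability in $P_0$ and the average success probability in the $P_z$ add up to at most one. □

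Next we show that the original value function carries too little information. This applies to $\Phi_\gamma$, however $\gamma$ is chosen from $F$.

**Proposition 3.2.** *Fix a design, $\alpha$, and a grid with two points in $(0,\frac12]$ and two in $(\frac1{1-p},\infty)$. For large $n$ there are two problems with linear $K$ and convex $\psi$ that satisfy the hypothesis of Corollary 3.1 and have the same value function. Any rule that sees only $F$ and $n$, possibly randomized, attains $\mathcal M_\eta=\{x^\dagger\}$ with probability at most $\frac12$ in one of them.*

*Proof.* The first problem is $P_0$ above. There $0$ is the only minimizer of $\mathcal J_\eta^{S,s}$ whenever $\eta>1/(1-p)$.

In the second, $X=\mathbb R$, $K_i(x)=x$, $\psi(x)=n|x|$, $x^\dagger=1$ and $\xi=0$. Then

$$\mathcal J_\eta^{S,s}(x)-\mathcal J_\eta^{S,s}(1)\ge\Big(\frac{n-|S|-|\sum_{i\in S}s_i|}{1-p}-n\eta\Big)|x-1| .$$

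With probability tending to one, the bracket is positive for all $\eta\le\frac12$.

In both problems $F(\eta)=n\min\{1,\eta\}$. However, $\mathcal M_\eta=\{x^\dagger\}$ requires $\eta>1$ in the first and $\eta<1$ in the second. □

## 4 Numerical algorithm

The parameter can be found in one sweep through the grid.

`Chord algorithm`

(i) Draw the covers and sign vectors. Compute $F(\eta_0)$ and $F(\eta_1)$, and put $j=1$.

(ii) If $j=m$, return $\eta_{m-1}$. Otherwise compute $F(\eta_{j+1})$ and $W(\eta_{j-1})$.

(iii) If the inequality in (5) fails for some $i<j$, return $\eta_{j-1}$.

(iv) Increase $j$ by one and go to (ii).

**Lemma 4.1.** *The algorithm returns $\eta^*$ after computing at most $mM+m+1$ minimum values.*

*Proof.* By (14), $e_{i,j+1}-e_{ij}=(\eta_{j+1}-\eta_i)(b_{j+1}-b_j)\ge0$ for $i\le j$. Once an index is rejected, all larger ones are therefore rejected too. Each value of $W$ requires $M$ corrupted minimum values. □

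If $K$ is linear and $\psi$ is convex, every subproblem is a convex $L^1$ fitting problem with an added linear term. Otherwise the theory requires global minimum values, which may be hard to compute. Since $W$ can only grow as sign vectors are added, its evaluation may be suspended as soon as the current test is passed.

Design I uses $O(m^2/\alpha)$ minimizations, regardless of $n$. The count for Design II is also independent of $n$, but is far too large for practical use. Its purpose is to show that arbitrarily small $p$ is attainable. We report no numerical experiments.

## 5 Examples

We now bound the benchmark for two classes of linear problems. In addition to Assumption 2.1, suppose that for some $\mu\in(0,\frac12]$ and $\sigma\in[0,1]$,

$$\mathbb P(\xi_i>\sigma)\le\tfrac12-\mu,\qquad\mathbb P(\xi_i<-\sigma)\le\tfrac12-\mu\qquad\text{for all }i. \tag{17}$$

Symmetric impulsive noise of any rate $q<1$ and any amplitude satisfies (17) with $\sigma=0$ and $\mu=(1-q)/2$. Arbitrary impulsive noise of rate $q<\frac12$ satisfies it with $\sigma=0$ and $\mu=\frac12-q$. The rule is told neither $\mu$ nor $\sigma$.

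For asymptotic statements we fix a design and use the *standard setting*

$$\rho=2,\qquad m=2\lceil\ln^2n\rceil,\qquad\eta_0=2^{-m/2},\qquad\alpha=1/n .$$

The grid then eventually spans every polynomial range in $n$, and $\ln(M/\alpha)=O(\ln n)$.

Let $(S,s)$ be as in the definition of $\Gamma$. Put $\chi_i=1$ if $i\notin S$ and $|U_i-\frac12|<\mu$, and $\chi_i=0$ otherwise. By (17), $\chi_i=1$ implies $|\xi_i|\le\sigma$. Put $e_i=s_i$ for $i\in S$, and $e_i=(1-\chi_i)s_i^\dagger$ for $i\notin S$. The pairs $(\chi_i,e_i)$ are independent, with $\mathbb Ee_i=0$ and $\mathbb E\chi_i=\nu:=2\mu(1-p)$. With $h=K(x)-K(x^\dagger)$, inequality (2) and the triangle inequality give

$$\mathcal J_\eta^{S,s}(x)-\mathcal J_\eta^{S,s}(x^\dagger)\ge\frac{\sum_i(\chi_i|h_i|-e_ih_i)-2n\sigma}{1-p}+\eta\big(\psi(x)-\psi(x^\dagger)\big). \tag{18}$$

**Lemma 5.1.** *Let $a_i$, for $i$ in a set of $J$ indices, be vectors of norm at most one in a Hilbert space, and let $0<\beta<1$. With probability at least $1-\beta$, for all $v$,*

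$$\sum_i\big(\chi_i|\langle a_i,v\rangle|-e_i\langle a_i,v\rangle\big)\ge\nu\sum_i|\langle a_i,v\rangle|-\sqrt J\big(3+\sqrt{2\ln(1/\beta)}\big)\|v\| .$$

*Proof.* Let $Z=\sup_{\|v\|\le1}\sum_i\big((\nu-\chi_i)|\langle a_i,v\rangle|+e_i\langle a_i,v\rangle\big)$. With independent uniform signs $s_i'$, symmetrization and the contraction principle [3, Chapter 11] give

$$\mathbb EZ\le2\,\mathbb E\Big\|\sum_is_i'a_i\Big\|+\mathbb E\Big\|\sum_ie_ia_i\Big\|\le3\sqrt J .$$

Changing one pair $(\chi_i,e_i)$ changes $Z$ by at most $2$. The bounded differences inequality [3, Theorem 6.2] therefore gives $\mathbb P(Z>\mathbb EZ+t)\le e^{-t^2/(2J)}$. The claim follows by homogeneity in $v$. □

### 5.1 $L^1$-$\ell^1$ and $L^1$-$TV$

Let $X$ be a subset of a Hilbert space, and let $K_i(x)=\langle a_i,x\rangle$ with $\|a_i\|\le1$. Assume that, for some $c_1,c_2>0$,

$$\|x-x^\dagger\|\le c_1\big(\psi(x)-\psi(x^\dagger)\big)+\frac{c_2}{n}\|K(x-x^\dagger)\|_{\ell^1}\qquad\text{for all }x\in X. \tag{19}$$

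This is the $L^1$ counterpart of the sparsity estimate of [7] that is used in [10, Lemma 3.2].

**Theorem 5.1.** *Assume (17) with $\sigma=0$, and (19). If two consecutive grid points satisfy*

$$\frac{c_1\sqrt n\,\big(3+\sqrt{2\ln(M/\alpha)}\big)}{1-p}<\eta\le\frac{2\mu c_1n}{c_2},$$

*then $\mathcal M_{\eta^*}=\{x^\dagger\}$ with probability at least $1-2\alpha$. If $c_1$, $c_2$ and $\mu$ do not depend on $n$, this applies in the standard setting for all large $n$.*

*Proof.* Write $\Lambda=\sqrt n(3+\sqrt{2\ln(M/\alpha)})$. By (18), Lemma 5.1 and (19), with probability at least $1-\alpha/M$ we have, for all $x$ and $\eta$,

$$\mathcal J_\eta^{S,s}(x)-\mathcal J_\eta^{S,s}(x^\dagger)\ge\Big(\frac\eta{c_1}-\frac\Lambda{1-p}\Big)\|x-x^\dagger\|+\Big(2\mu-\frac{c_2\eta}{c_1n}\Big)\|h\|_{\ell^1}.$$

In the stated range this is positive for $x\ne x^\dagger$, so Corollary 3.1 applies. In the standard setting the two ends of the range have orders $\sqrt{n\ln n}$ and $n$. □

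**Remark 5.1.** *Let $X$ be a fixed Euclidean space and let $\psi$ be convex and polyhedral, for instance a discrete total variation. Let $a_i=a(i/n)$ with $a$ continuous on $[0,1]$. Suppose that $x^\dagger$ is the only $\psi$-minimizing solution for the exact data $\langle a(\cdot),x^\dagger\rangle$. Then (19) holds for large $n$ with constants independent of $n$.*

*Indeed, $\psi'(x^\dagger;v)>0$ for every unit vector $v$ with $\langle a(\cdot),v\rangle=0$. By compactness, $\psi'(x^\dagger;v)+c\|\langle a(\cdot),v\rangle\|_{L^1}$ has a positive minimum on the unit sphere when $c$ is large. The Riemann sums for the $L^1$ norm converge uniformly on the sphere, and $\psi(x^\dagger+v)-\psi(x^\dagger)\ge\psi'(x^\dagger;v)$.*

### 5.2 $L^1$-$L^2$

Let $X$ be a Hilbert space, $\psi=\frac12\|\cdot\|^2$ and $\Omega=(0,1)^d$. Let $\mathcal K:X\to H^\kappa(\Omega)$ be bounded and linear, with an integer $\kappa>d/2$. Set $K_i(x)=(\mathcal Kx)(t_i)$, where the $t_i$ are the midpoints of a uniform grid of $n$ cubes. As in [9], we assume a variational source condition: for some $c_1,c_2>0$ and $0<\theta\le1$,

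$$c_1\|x-x^\dagger\|^2\le\psi(x)-\psi(x^\dagger)+c_2\|\mathcal K(x-x^\dagger)\|_{L^1(\Omega)}^\theta\qquad\text{for all }x\in X. \tag{20}$$

**Theorem 5.2.** *Let Assumption 2.1, (17) with fixed $\mu$, and (20) hold. In the standard setting, for all large $n$, the minimizer $x^*$ of $\mathcal J_{\eta^*}$ satisfies with probability at least $1-3/n$*

$$\|x^*-x^\dagger\|^2\le C\Big(\sigma^\theta+\Big(\frac{\ln n}{n}\Big)^{\frac\kappa d\cdot\frac{2\theta}{2-\theta}}\Big),$$

*where $C$ is independent of $n$ and $\sigma$.*

*Proof.* Below, $c$ and $C$ are positive constants independent of $n$ and $\sigma$. Divide $\Omega$ into congruent half-open cubes $Q$ of side $w$, such that $J=nw^d$ lies between $C_0\ln n$ and $2C_0\ln n$. For large $n$, each cube contains between $J/2$ and $2J$ of the points $t_i$.

On polynomials $P$ of degree less than $\kappa$, the three norms

$$\|P\|_{L^\infty(Q)},\qquad w^{-d/2}\|P\|_{L^2(Q)},\qquad J^{-1}\sum_{t_i\in Q}|P(t_i)|$$

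are equivalent for large $n$, with constants depending only on $\kappa$ and $d$. This follows by scaling to the unit cube, where the Riemann sums converge uniformly on bounded sets of such polynomials.

Apply Lemma 5.1 on each cube, with a multiple of the second norm and $\beta=\alpha/(Mn)$. If $C_0$ is large enough, then with probability at least $1-\alpha/M$, for all $Q$ and $P$,

$$\sum_{t_i\in Q}\big(\chi_i|P(t_i)|-e_iP(t_i)\big)\ge\big(c\nu J-C\sqrt{J\ln n}\big)\|P\|_{L^\infty(Q)}\ge cn\|P\|_{L^1(Q)} .$$

Let $g=\mathcal K(x-x^\dagger)$. The Bramble–Hilbert lemma and Sobolev's inequality [4, Chapter 4] provide polynomials $P_Q$ with $\|g-P_Q\|_{L^\infty(Q)}\le Cw^{\kappa-d/2}|g|_{H^\kappa(Q)}$. Replace $P_Q$ by $g$ on both sides and sum over the cubes. Since $\sum_Q|g|_{H^\kappa(Q)}\le w^{-d/2}|g|_{H^\kappa(\Omega)}$, we obtain

$$\sum_i(\chi_i|h_i|-e_ih_i)\ge cn\|g\|_{L^1(\Omega)}-Cn\,\delta_n\|x-x^\dagger\|,\qquad\delta_n=(\ln n/n)^{\kappa/d}.$$

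On the same event, (18) and (20) give for every $\eta=n\lambda$

$$\frac{G^{S,s}(\eta)}{\eta}\le\sup_{t\ge0}\Big(c_2t^\theta-\frac{ct}{\lambda}\Big)+\sup_{t\ge0}\Big(\frac{C\delta_nt}{\lambda}-c_1t^2\Big)+\frac{C\sigma}{\lambda}.$$

The second supremum is at most $C\delta_n^2/\lambda^2$. If $\theta<1$, the first is at most $C\lambda^{\theta/(1-\theta)}$, and we take a grid point with $\lambda$ within a factor two of $\sigma^{1-\theta}+\delta_n^{2(1-\theta)/(2-\theta)}$. If $\theta=1$, the first vanishes for $\lambda\le c/c_2$, and we take a grid point with $c/(4c_2)\le\lambda\le c/(2c_2)$.

In both cases $\Gamma(\eta)/\eta\le C\big(\sigma^\theta+\delta_n^{2\theta/(2-\theta)}\big)$. Theorem 3.2 and Remark 2.1 complete the proof. □

For $\sigma=0$ this agrees, up to the logarithm, with the bound that (20) and the usual sampling inequality give for the minimum norm interpolant of $n$ exact data. The bounds of [9] allow adversarial locations of the outliers, but tend to zero only as the corrupted set shrinks. Here the locations are random, the corrupted fraction stays fixed, and the parameter is chosen without knowledge of $\mu$, $\sigma$, $\kappa$ or $\theta$.

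## 6 Conclusions

For $L^1$ data fitting with independent errors of median zero, value functions suffice to select the regularization parameter, provided that they are also evaluated at artificially corrupted data. The resulting rule satisfies an oracle inequality without remainder for every forward map and every nonnegative penalty. The comparison is with the best parameters on the grid under an additional fraction of outliers, which may be arbitrarily small but not zero. Under source-type conditions, the inequality yields exact recovery and nearly noise-free rates at a fixed level of impulsive corruption.

Two questions remain open. One is whether small $p$ can be reached with a practical number of minimizations. The other is whether a similar theorem holds for fitting terms with unbounded slope, for which the signs of the errors no longer control the effect of the noise.

## References

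[1] A. B. Bakushinskiĭ, *Remarks on the choice of regularization parameter from quasioptimality and relation tests*, USSR Comput. Math. Math. Phys., 24 (1984), pp. 181–182.

[2] A. Belloni and V. Chernozhukov, *$\ell_1$-penalized quantile regression in high-dimensional sparse models*, Ann. Statist., 39 (2011), pp. 82–130.

[3] S. Boucheron, G. Lugosi, and P. Massart, *Concentration Inequalities*, Oxford University Press, Oxford, 2013.

[4] S. C. Brenner and L. R. Scott, *The Mathematical Theory of Finite Element Methods*, 3rd ed., Springer, New York, 2008.

[5] C. Clason, B. Jin, and K. Kunisch, *A semismooth Newton method for $L^1$ data fitting with automatic choice of regularization parameters and noise calibration*, SIAM J. Imaging Sci., 3 (2010), pp. 199–231.

[6] B. Cs. Csáji, M. C. Campi, and E. Weyer, *Sign-perturbed sums: a new system identification approach for constructing exact non-asymptotic confidence regions in linear regression models*, IEEE Trans. Signal Process., 63 (2015), pp. 169–181.

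[7] M. Grasmair, M. Haltmeier, and O. Scherzer, *Sparse regularization with $\ell^q$ penalty term*, Inverse Problems, 24 (2008), 055020.

[8] C. Gurjarpadhye, S. Bhatnagar, and A. Rajwade, *Analyzing cross validation in compressed sensing with mixed Gaussian and impulse measurement noise with L1 errors*, arXiv:2102.10165.

[9] T. Hohage and F. Werner, *Convergence rates for inverse problems with impulsive noise*, SIAM J. Numer. Anal., 52 (2014), pp. 1203–1221.

[10] K. Ito, B. Jin, and T. Takeuchi, *A regularization parameter for nonsmooth Tikhonov regularization*, preprint UTMS 2010–3, University of Tokyo, 2010; SIAM J. Sci. Comput., 33 (2011), pp. 1415–1438. Numbering refers to the preprint.

[11] T. Jahn, *Noise level free regularisation of general linear inverse problems under unconstrained white noise*, arXiv:2207.05997.

[12] B. Jin and D. A. Lorenz, *Heuristic parameter-choice rules for convex variational regularization based on error estimates*, SIAM J. Numer. Anal., 48 (2010), pp. 1208–1229.

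[13] Q. Jin, *Hanke–Raus heuristic rule for variational regularization in Banach spaces*, Inverse Problems, 32 (2016), 085008.

[14] S. Kindermann, *Convex Tikhonov regularization in Banach spaces: new results on convergence rates*, J. Inverse Ill-Posed Probl., 24 (2016), pp. 341–350.

[15] S. Kindermann and K. Raik, *Convergence of heuristic parameter choice rules for convex Tikhonov regularization*, SIAM J. Numer. Anal., 58 (2020), pp. 1773–1800.

[16] V. Koltchinskii, *Local Rademacher complexities and oracle inequalities in risk minimization*, Ann. Statist., 34 (2006), pp. 2593–2656.

[17] C. König, F. Werner, and T. Hohage, *Convergence rates for exponentially ill-posed inverse problems with impulsive noise*, SIAM J. Numer. Anal., 54 (2016), pp. 341–360.

[18] O. V. Lepskiĭ, *On a problem of adaptive estimation in Gaussian white noise*, Theory Probab. Appl., 35 (1990), pp. 454–466.

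[19] S. J. Montgomery-Smith, *The distribution of Rademacher sums*, Proc. Amer. Math. Soc., 109 (1990), pp. 517–522.

[20] N. H. Nguyen and T. D. Tran, *Exact recoverability from dense corrupted observations via $L_1$ minimization*, arXiv:1102.1227.

[21] H. B. Petersen and P. Jung, *Robust instance-optimal recovery of sparse signals at unknown noise levels*, arXiv:2008.08385.

[22] M. J. Wainwright, *Wild refitting for black box prediction*, arXiv:2506.21460.
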